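# Third-Order Rates at Nearly the Cost of Gradient Steps for Dense Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the arithmetic cost of finding an $\varepsilon$-stationary point of a non-convex generalized linear model. Lazy Hessian methods pay a power of the dimension $d$ on top of the rate $\varepsilon^{-3/2}$. We remove this power and improve the exponent. Suppose that the data matrix is $n\times d$ with $n\ge d$, and that the row norms, the initial gap, and the second and fourth derivatives of the losses are bounded by constants. Then a randomized method finds an approximate second-order stationary point in $\tilde O(nd\,\varepsilon^{-4/3})$ exact arithmetic operations, using fast matrix multiplication. This is the iteration count of third-order tensor methods times the cost of one dense gradient. With classical multiplication, the bound grows by at most a factor $\min\{d^{1/4},\varepsilon^{-1/9}\}$. The proof rests on a dichotomy: after $m$ units of progress, either a quasi-Newton update of rank $\tilde O(m^2)$ repairs an old preconditioner, or we can compute a large decrease of the objective. For sparse data and losses with a Lipschitz second derivative, we obtain the rate $\varepsilon^{-3/2}$ at nearly the amortized cost of one preconditioned gradient step, again with fast multiplication.

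## 1. Introduction

**Motivation.** Methods that use $p$ derivatives find a point with gradient norm at most $\varepsilon$ in $O(\varepsilon^{-(p+1)/p})$ iterations (Birgin et al., 2017). Their iterations are expensive, so a better rate need not give a faster algorithm. Doikov, Chayti and Jaggi (2023) therefore measured the total arithmetic work in units of one gradient step. By keeping each Hessian for $d$ steps, they reduced the overhead of Cubic Newton (Nesterov and Polyak, 2006) from $d$ to $\sqrt d$. Their first example is the generalized linear model

$$
f(x)=\frac1n\sum_{i=1}^n\phi_i(\langle a_i,x\rangle),\qquad x\in\mathbb R^d. \tag{1}
$$

They asked whether structured Hessians allow better schedules, how laziness relates to quasi-Newton updates, and whether it can make high-order methods efficient.

We address these questions together. Our method keeps an approximate inverse Hessian and repairs it on all time scales, with a correction of rank about $m^2$ once per $m$ steps. With fast matrix multiplication, such a correction costs about as much as $m$ dense gradients. So every scale has nearly constant overhead.

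The difficulty is to show that rank $m^2$ suffices. At the third-order rate, steps have length $\varepsilon^{1/3}$, while curvature matters down to the much smaller size $\varepsilon^{2/3}$. Continuity of the Hessian does not give such a rank bound. We show that whenever the bound fails, the failure exposes many directions of negative curvature at an extrapolated point. A random step along all of them decreases $f$ enough to pay for the attempt.

| Method | Cost in gradient steps | Reference |
|---|---|---|
| Gradient method | $\varepsilon^{-2}$ | classical |
| Accelerated gradient method | $\varepsilon^{-5/3}$ | Carmon et al. (2017) |
| Lazy Cubic Newton | $d^{1/2}\varepsilon^{-3/2}$ | Doikov et al. (2023) |
| Accelerated lazy methods | $d^{1/3}\varepsilon^{-3/2}$ | Adil et al. (2025); Chen et al. (2026) |
| Cutting planes (gradient calls only) | $d\,\varepsilon^{-4/3}$ | Hinder (2018) |
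| Algorithm 1, classical multiplication | $\min\{d^{1/4},\varepsilon^{-1/9}\}\,\varepsilon^{-4/3}$ | Corollary 3.4 |
| Algorithm 1, dense data, fast multiplication | $\varepsilon^{-4/3}$ | Corollary 3.4 |

*Table 1. Bounds for (1) with bounded rows, bounded derivatives of the losses and bounded initial gap. Logarithms and start-up costs are omitted. Fast multiplication with exponent $\omega$ replaces $d$ by $d^{\omega-2}$ in the two lazy rows for dense data.*

**Related Work.** The closest results are those in Table 1. For general black-box functions, Wu et al. (2026) show that the known trade-off between gradient and Hessian calls is tight. Zhou (2026) shows that $\varepsilon^{-5/3}$ is the optimal dimension-free exponent for deterministic first-order methods. We use additional structure, so these lower bounds do not apply. Variance reduction solves (1) with $O(n+\sqrt n\,\varepsilon^{-2})$ component gradients (Fang et al., 2018). That bound is smaller than ours when $\varepsilon\gg n^{-3/4}$, so our gain is at high accuracy.

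Several of our tools are known. Low-rank inverse maintenance comes from interior-point methods (Vaidya, 1989; Lee and Sidford, 2015; Cohen et al., 2019), and a dyadic schedule appears in Lee and Vempala (2021). There, the stability of the matrices follows from the barrier. We also use the block BFGS formula (see Gower et al., 2016) and randomized subspace iteration (Halko et al., 2011). Nesterov (2021) obtained third-order rates from Hessian-preconditioned gradient steps on convex problems. Turning the failure of a convex method into descent is the principle of Carmon et al. (2017), also used by Hinder (2018). Our main new ingredient is a version of this principle that controls the *rank* of the change in the Hessian.

**Contributions.**

- Under assumption (2) below, we prove the dichotomy between a low-rank repair and a large descent (Theorem 2.2).
- We build a method on it that uses only values, gradients and Hessian-vector products. It attains the rate $\varepsilon^{-4/3}$ with polylogarithmic amortized overhead whenever $k$ simultaneous products cost $O(\sqrt k)$ gradient steps (Theorem 3.1). This covers dense models (1).
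- Without fast multiplication, it needs $\tilde O(\varepsilon^{-13/9})$ gradient steps for the models of Table 1.
- In the sparse setting of Doikov et al. (2023), with their norm and the data-independent Lipschitz constant, we remove the polynomial overhead from the rate $\varepsilon^{-3/2}$, using fast multiplication (Theorem 4.1).

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $H(x)=\nabla^2f(x)$, and $\xi$ for a standard Gaussian vector. A bound $F_0\ge f(x_0)-\inf f$ is given.

Outside Section 4, we assume that $f\in C^4(\mathbb R^d)$ and that, for some seminorm $p$ and a known $L>0$,

$$
|D^4f(x)[h_1,h_2,h_3,h_4]|\le\prod_{i=1}^4p(h_i)\quad\text{for all }x,h_i,\qquad \mathbb E\,p(\xi)^4\le L. \tag{2}
$$

The method does not need to know $p$. We also assume a known bound $\Gamma$ on the nuclear norm of $H(x)$ over the set $\{f\le f(x_0)\}$.

For an orthogonal projector $\Pi$ we have $\Pi\xi=\mathbb E[\xi\mid\Pi\xi]$. Jensen's inequality gives the first bound below, and its rank-one case gives the second:

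$$
\mathbb E\,p(\Pi\xi)^4\le L,\qquad p(h)\le L^{1/4}\|h\|. \tag{3}
$$

We count exact operations on reals, including comparisons, square roots and Gaussian samples. The cost of a gradient step, $\mathtt{GradCost}\ge d^2$, bounds the cost of one value, one gradient and one Hessian-vector product. As in Doikov et al. (2023), the term $d^2$ pays for applying a stored matrix. The notation $\tilde O$ hides absolute constants and powers of $\log(2+d+K+\chi+1/\delta)$, where $K$, $\chi$ and $\delta$ are specified in the theorems.

## 2. Lazy Block Updates

Fix $\varepsilon>0$ and put

$$
K=\frac{L^{1/3}F_0}{\varepsilon^{4/3}},\qquad \chi=1+\frac{\Gamma}{L^{1/3}\varepsilon^{2/3}},\qquad \lambda=2^{24}.
$$

We describe all procedures for the rescaled function $f(rx)/(Lr^4)$, where $r=\lambda^{-1/2}(\varepsilon/L)^{1/3}$, and call it $f$ again. Now $L=1$, the initial gap is at most $F=\lambda^2K$, and the nuclear norm bound is at most $\lambda\chi$. The goal is a point $y$ with

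$$
\|\nabla f(y)\|\le\lambda,\qquad H(y)\succeq-\lambda I. \tag{4}
$$

For $m\ge1$, call $z$ an **$m$-descent** from $x$ if

$$
f(x)-f(z)\ge\max\{m,\|z-x\|\}.
$$

Every move of our method is a $1$-descent. Hence an iterate $x$ and any earlier iterate $\bar x$ satisfy

$$
\|x-\bar x\|\le f(\bar x)-f(x). \tag{5}
$$

For $M\succ0$ and symmetric $N$, let $\operatorname{err}(N,M)$ be the spectral radius of $NM-I$. For $a<1$, the bound $\operatorname{err}(N,M)\le a$ means that $P=N^{-1}$ is positive definite and

$$
(1-a)P\preceq M\preceq(1+a)P.
$$

Fix a failure probability $\delta'$, a parameter $\theta\ge1$, and an accuracy $\eta$ such that $1/\eta\ge40$ is an integer. We use subspace iteration in the following form.

**Lemma 2.1.** *Let $X$ be self-adjoint for the inner product $\langle Gu,v\rangle$, where $G\succ0$ has condition number at most $7\chi$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the moduli of its eigenvalues, and put $\sigma_{d+1}=0$. Let $\Omega$ be a $d\times k$ standard Gaussian matrix with $k\le d$, and let $\mathcal Y$ be the range of $X^q\Omega$. For a suitable $q=O(\eta^{-1}\log(2d\chi/\delta'))$, with probability at least $1-\delta'$:*

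*(a) If $\sigma_k>0$, then $\dim\mathcal Y=k$ and $\|Xv\|_G\ge\sigma_k\|v\|_G/(1+\eta)$ for all $v\in\mathcal Y$.*

*(b) $\|Xw\|_G\le(1+\eta)\sigma_{k+1}\|w\|_G$ for all $w$ that are $G$-orthogonal to $\mathcal Y$.*

The procedure $\mathrm{Update}(N,M,k)$ takes $X=NM-I$, computes a basis $Y$ of $\mathcal Y$, and returns the block BFGS matrix

$$
N^+=Y(Y^\top MY)^{-1}Y^\top+(I-Q)N(I-Q)^\top,\qquad Q=Y(Y^\top MY)^{-1}Y^\top M. \tag{6}
$$

Here $Q$ is the $M$-orthogonal projector onto $\mathcal Y$. Since $(I-Q)^\top M=M(I-Q)$, we have $N^+M-I=(I-Q)X(I-Q)$. Lemma 2.1(b) with $G=M$ gives

$$
\operatorname{err}(N^+,M)\le(1+\eta)\,\sigma_{k+1}. \tag{7}
$$

The next procedure carries a preconditioner from an old point $\bar x$ to the current point $x$.

> **Refresh$(\bar x,N,x,\mu,m)$.** Put $\bar M=H(\bar x)+\mu I$, $M=H(x)+\mu I$, $h=x-\bar x$, and
> $$T=2/\eta,\qquad b=Tm,\qquad k=128\lceil b^2/\theta\rceil.$$
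> 1. If $k\ge d$, return $\mathrm{Update}(N,M,d)$. Otherwise run $\mathrm{Update}(N,M,k)$ to get $Y$ and $N^+$.
> 2. Take the points $\bar x+sh$ with $s\in\{-T,\frac12,T\}$ as candidates.
> 3. For $t=\pm T$, check whether $(1-t)\bar M+tM$ is negative definite on some $k/2$-dimensional subspace of the range of $[Y,\,XY]$. If so, let $\Pi$ be the orthogonal projector onto one such subspace. Add the candidates $\bar x+th\pm b\,\Pi\xi$ for $\lceil\log_2(1/\delta')\rceil$ independent samples $\xi$.
> 4. If a candidate is an $m$-descent from $x$, return it. Otherwise return $N^+$.

In the next three statements, $x$ and $\bar x$ lie in $\{f\le f(x_0)\}$.

**Theorem 2.2.** *Let $m\ge1$ be an integer with $\|x-\bar x\|\le f(\bar x)-f(x)\le m$. Let $\mu\ge\lambda\theta$, let $H(x),H(\bar x)\succeq-\frac\mu2I$, and let $\operatorname{err}(N,\bar M)\le a\le\frac14$. With probability at least $1-3\delta'$, Refresh returns either an $m$-descent from $x$ or a matrix $N^+$ with*

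$$
\operatorname{err}(N^+,M)\le a+3\eta.
$$

The width $k=O(1+m^2/(\eta^2\theta))$ depends neither on $d$ nor on the size of the third derivative. The reason is (3): a Gaussian step collects the curvature of all $k/2$ directions, while its fourth-order error does not grow with $k$.

An accurate preconditioner at $x$ serves two purposes. It tests for negative curvature, and it produces a step.

**Lemma 2.3.** *Let $\mu\ge\lambda$, $H(x)\succeq-\frac\mu2I$ and $\operatorname{err}(N,H(x)+\mu I)\le\frac14$. There is a procedure* Curvature *which, with probability at least $1-\delta'$, returns a $1$-descent or correctly reports that $H(x)\succeq-\frac\mu4I$.*

**Lemma 2.4.** *Let $H(x)\succeq-\frac\lambda2I$ and $\operatorname{err}(N,H(x)+\lambda I)\le\frac14$. There is a procedure* Step *which, with probability at least $1-\delta'$, returns a $1$-descent or a point satisfying (4).*

Both procedures are given in Appendix A. Each uses $O(q)$ values, gradients, Hessian-vector products and applications of $N$.

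## 3. Global Convergence Rates

We measure the age of a preconditioner by the progress $\tau(x)=f(x_0)-f(x)$. Let $\theta\in[1,\chi]$ be a power of two, and put

$$
D=\min\{d,\chi/\theta\},\qquad J=\lceil\log_4(\theta D)\rceil,\qquad \eta=\frac1{40(J+1)}.
$$

The shifts $\mu$ range over $\lambda,2\lambda,4\lambda,\dots,\mu_{\max}$, where $\mu_{\max}$ is the first of these numbers that is at least $2\lambda\chi$.

For each shift $\mu\ge\lambda\theta$ we keep a separate table of snapshots $(z_j,N_j)$, $0\le j\le J$, which is initially empty. Level $j$ is **current** at $x$ if it is nonempty and

$$
\lfloor\tau(z_j)/2^j\rfloor=\lfloor\tau(x)/2^j\rfloor.
$$

> **Algorithm 1: Newton Method with Lazy Block Updates.**
> Start at $x=x_0$. Whenever a procedure returns a descent, move $x$ there and begin a new iteration, keeping all tables. One iteration is:
>
> 1. For $\mu=\mu_{\max},\mu_{\max}/2,\dots,\lambda$:
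>    - If $\mu\ge\lambda\theta$, visit $j=J,\dots,0$ and replace each non-current level by $(x,N^+)$. For $j=J$, get $N^+$ from $\mathrm{Update}(I/\mu,\,H(x)+\mu I,\,\min\{d,\lceil D/\eta\rceil\})$. For $j<J$, get it from $\mathrm{Refresh}(z_{j+1},N_{j+1},x,\mu,2^{j+1})$. Then set $N=N_0$.
>    - If $\mu<\lambda\theta$, let $N$ be the Chebyshev operator of Section 5.2.
>    - Run Curvature with $\mu$ and $N$.
> 2. Run Step with the last $N$. If it returns no descent, output its point and stop.

We state the result in the original scaling.

**Theorem 3.1.** *Assume (2) and the bounds $F_0$ and $\Gamma$. Let $\varepsilon>0$ and $\delta\in(0,1)$, and let $K$ and $\chi$ be as in Section 2. For suitable $\theta$ and $\delta'$, with probability at least $1-\delta$, Algorithm 1 outputs $y$ with*

$$
\|\nabla f(y)\|\le\varepsilon,\qquad \nabla^2f(y)\succeq-L^{1/3}\varepsilon^{2/3}I
$$

*within the following number of operations.*

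*(i) Suppose that multiplying a Hessian by a $d\times k$ matrix costs $O(\sqrt k)\cdot\mathtt{GradCost}$ for all $k\le d$. With fast matrix multiplication, the cost is*

$$
\boxed{\ \tilde O\big(K+\min\{d,\chi\}^{1/2}\big)\cdot\mathtt{GradCost}.\ }
$$

*(ii) Without that assumption, and with classical multiplication, the cost is*

$$
\tilde O\big(\min\{d^{1/4},\chi^{1/6}\}\,K+\min\{d,\chi^{2/3}\}\big)\cdot\mathtt{GradCost}.
$$

**Example 3.2.** Consider (1) with $\phi_i\in C^4$, $|\phi_i''|\le\ell_2$ and $|\phi_i''''|\le\ell_4$. By Hölder's inequality, the assumptions hold with

$$
p(h)^4=\frac{\ell_4}n\sum_i\langle a_i,h\rangle^4,\qquad L=\frac{3\ell_4}n\sum_i\|a_i\|^4,\qquad \Gamma=\frac{\ell_2}n\sum_i\|a_i\|^2.
$$

Let $A$ have the nonzero rows $a_i$, and let $\operatorname{nz}(A)$ count its nonzero entries. We charge $O(1)$ for evaluating $\phi_i,\phi_i',\phi_i''$, so $\mathtt{GradCost}=O(\operatorname{nz}(A)+d^2)$.

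The Hessian is $A^\top WA$ with $W$ diagonal. If $k\le d\le n$, splitting $A$ into $k\times k$ blocks multiplies the Hessian by a $d\times k$ matrix in $O((nd/k^2)\,k^{5/2})=O(nd\sqrt k)$ operations. Thus case (i) applies with $\mathtt{GradCost}=\Theta(nd)$.

**Example 3.3.** Let $f(x)=\frac1n\sum_i\phi_i(A_ix)$ with multivariate losses satisfying $\|D^4\phi_i\|\le\ell_4$. Then (2) holds with $p(h)^4=\frac{\ell_4}n\sum_i\|A_ih\|^4$ and $L=\frac{3\ell_4}n\sum_i\|A_i\|_F^4$. For an arbitrary function with $\|D^4f\|\le\ell_4$, this gives only $L=3d^2\ell_4$. So the structure is essential for our bounds.

**Corollary 3.4.** *In Example 3.2, let $\|a_i\|\le1$ and $\ell_2,\ell_4,F_0,\varepsilon\le1$. With probability at least $1-\delta$, a point with $\|\nabla f(y)\|\le\varepsilon$ and $\nabla^2f(y)\succeq-2\varepsilon^{2/3}I$ is found in*

- *$\tilde O(nd\,\varepsilon^{-4/3})$ operations with fast multiplication, if $n\ge d$;*
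- *$\tilde O\big((\operatorname{nz}(A)+d^2)\min\{d^{1/4}\varepsilon^{-4/3},\,\varepsilon^{-13/9}\}\big)$ operations with classical multiplication.*

Indeed, we can take $L=3$ and $\Gamma=1$, so $K=O(\varepsilon^{-4/3})$ and $\chi=O(\varepsilon^{-2/3})$.

## 4. Sparse Models with Lipschitz Hessian

We now drop (2) and take the setting of Doikov et al. (2023). Let $f$ have the form (1), where each $\phi_i''$ is $\ell_3$-Lipschitz and $|\phi_i''|\le\ell_2$. Assume $B=A^\top A\succ0$.

In the norm $\|h\|_B=\|Ah\|$, the Hessian is Lipschitz with the data-independent constant $L=\ell_3/n$. In this section, put

$$
K=\frac{\sqrt L\,F_0}{\varepsilon^{3/2}},\qquad \chi=1+\frac{\ell_2}{n\sqrt{L\varepsilon}}.
$$

We keep the schedule of Algorithm 1. The top level computes an exact Hessian about once per $d$ units of progress. The lower levels correct it by sampling rows whose curvature has changed.

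**Theorem 4.1.** *In this setting, with probability at least $1-\delta$, a point with*

$$
\|\nabla f(y)\|_{B^{-1}}\le\varepsilon,\qquad \nabla^2f(y)\succeq-\sqrt{L\varepsilon}\,B
$$

*can be found in $\tilde O(d+K)\cdot(\operatorname{nz}(A)+d^2)$ operations, using fast matrix multiplication.*

With the same $L$, the factor $d+K$ replaces $d+d^{1/2}K$ of Doikov et al. (2023) and $d+d^{1/3}K$ of Chen et al. (2026), up to logarithms. The bound $\ell_2$ enters only the logarithms.

## 5. Implementation

### 5.1. Use of Matrix Multiplication

Two $k\times k$ matrices can be multiplied in $O(k^{5/2})$ operations (Coppersmith and Winograd, 1990). We need no better exponent. The same bound holds for inversion and Cholesky factorization by block recursion (Bunch and Hopcroft, 1974). It also holds for diagonalizing a symmetric, possibly singular, matrix by congruence (Dumas and Pernet, 2018).

Congruence diagonalization of a Gram matrix gives the basis in (6). Applied to $Z^\top((1-t)\bar M+tM)Z$ with $Z=[Y,XY]$, it gives the subspace in Refresh.

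Hence Update and Refresh at width $k\le d$ use $\tilde O(1)$ Hessian products of that width, $\tilde O(1)$ function values, and $\tilde O(d^2\sqrt k)$ further operations. With classical multiplication the last term is $\tilde O(d^2k)$.

### 5.2. Small Shifts

Let $\lambda\le\mu<\lambda\theta$, $H(x)\succeq-\frac\mu2I$ and $M=H(x)+\mu I$. Let $N'$ be the matrix already computed at $x$ for the shift $\lambda\theta$, with error at most $1/4$. Since

$$
\tfrac1{2\theta}(H(x)+\lambda\theta I)\preceq M\preceq H(x)+\lambda\theta I,
$$

the spectrum of $N'M$ lies in $[\frac3{8\theta},\frac54]$.

The Chebyshev iteration gives a polynomial $\pi$ of degree $O(\sqrt\theta)$ with $|s\pi(s)-1|\le\frac14$ on this interval. The operator $N=\pi(N'M)N'$ is symmetric and satisfies $\operatorname{err}(N,M)\le\frac14$. Applying it costs $O(\sqrt\theta)\cdot\mathtt{GradCost}$.

## 6. Discussion

**Conclusions.** For dense generalized linear models with bounded features and smooth losses, the rate $\varepsilon^{-4/3}$ is available at a polylogarithmic multiple of the gradient cost per iteration. No third derivative is evaluated. The method exploits the fact that the inverse Hessian cannot change in many directions without revealing a way to decrease the objective.

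These are complexity results. The constants are large and have not been optimized, the best bounds need fast matrix multiplication, and we have not analyzed rounding errors.

**Directions for Future Work.** We prove no lower bound for the class (2), and we do not know whether the exponent $13/9$ can be improved using only single Hessian-vector products. It is also open whether the rate $\varepsilon^{-4/3}$ is attainable at cost $\tilde O(\operatorname{nz}(A)+d^2)$ per iteration for sparse data. Finally, combining block updates with variance reduction might improve the dependence on $n$.

# Supplementary Material

## A. Proofs for Section 2

We work in the rescaled problem, so $p(h)\le\|h\|$. Taylor's formula gives

$$
\tfrac12\big(f(z+w)+f(z-w)\big)\le f(z)+\tfrac12H(z)[w,w]+\tfrac1{24}p(w)^4. \tag{8}
$$

Each matrix $G$ to which we apply Lemma 2.1 is either $M=H(z)+\mu I$ or $N^{-1}$ with $\operatorname{err}(N,M)\le\frac14$. Here $\mu\ge\lambda$ and $\frac\mu2I\preceq M\preceq(\mu+\lambda\chi)I$. So its condition number is at most $\frac{10}3(1+\chi)\le7\chi$, as required.

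### Proof of Lemma 2.1

Use coordinates in a $G$-orthonormal eigenbasis of $X$, ordered by the $\sigma_i$. In these coordinates the starting block is $\hat\Omega=U^\top G^{1/2}\Omega$ with $U$ orthogonal. Let $\Omega_1$ be its first $k$ rows and $\Omega_2$ the remaining rows. Then $\Omega_1=C^{1/2}W$, where $C\succeq\lambda_{\min}(G)I$ and $W$ is a $k\times k$ standard Gaussian matrix.

The norm of row $i$ of $W^{-1}$ is the reciprocal of the distance from column $i$ of $W$ to the span of the other columns. This distance is the modulus of a standard Gaussian. Hence $\|W^{-1}\|\le2k^{3/2}/\delta'$ with probability at least $1-\delta'/2$. By Markov's inequality, $\|\Omega\|^2\le2d^2/\delta'$ with the same probability. On both events,

$$
\|\hat\Omega\|\,\|\Omega_1^{-1}\|\le R:=8\chi^{1/2}d^{5/2}(\delta')^{-3/2}.
$$

Choose $q$ with $(1+R)^{1/q}\le1+\eta$. By the Cauchy–Schwarz inequality, the ratios $\|X^{i+1}u\|/\|X^iu\|$ are nondecreasing in $i$ whenever $Xu\ne0$.

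(a) Let $u=\hat\Omega c$ with $c\ne0$, and let $v=X^qu$. Then

$$
\|v\|\ge\sigma_k^q\|\Omega_1c\|\ge\sigma_k^q\|u\|/R>0.
$$

So $\dim\mathcal Y=k$, and $\|Xv\|/\|v\|\ge(\|v\|/\|u\|)^{1/q}\ge\sigma_k/(1+\eta)$.

(b) Let $w\perp\mathcal Y$ be a unit vector, and split $X^qw=(w_1,w_2)$. Then $\Omega_1^\top w_1+\Omega_2^\top w_2=0$, so $\|w_1\|\le R\|w_2\|$. Also $\|w_2\|\le\sigma_{k+1}^q$. Therefore

$$
\|Xw\|\le\|X^qw\|^{1/q}\le(1+R)^{1/q}\sigma_{k+1}.\qquad\square
$$

### Proof of Theorem 2.2

If $k\ge d$, then (7) gives error zero. So let $k<d$, and put $P=N^{-1}$. The operator $X=NM-I$ is self-adjoint for both $M$ and $P$. We assume that the conclusions of Lemma 2.1 hold for both inner products, which fails with probability at most $2\delta'$.

If $\sigma_k\le a+2\eta$, then (7) gives $\operatorname{err}(N^+,M)\le(1+\eta)(a+2\eta)\le a+3\eta$. Either output of Refresh is then correct.

Suppose now that $\sigma_k>a+2\eta$. We show that some candidate is an $m$-descent with probability at least $1-\delta'$. We may assume that none of the three candidates on the line is one.

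**Step 1: many negative directions.** By Lemma 2.1(a),

$$
\|Xv\|_P\ge\frac{a+2\eta}{1+\eta}\|v\|_P\ge(a+\eta)\|v\|_P\qquad(v\in\mathcal Y).
$$

The $P$-orthogonal compression of $X$ to $\mathcal Y+X\mathcal Y$ agrees with $X$ on $\mathcal Y$. It therefore has at least $k$ eigenvalues of modulus at least $a+\eta$. At least $k/2$ of them have a common sign $s\in\{\pm1\}$. On the span of their eigenvectors,

$$
s\,(M-P)[v,v]\ge(a+\eta)P[v,v].
$$

Since $|(\bar M-P)[v,v]|\le aP[v,v]$, we obtain

$$
s\,(M-\bar M)[v,v]\ge\eta P[v,v]\ge\tfrac45\eta\,\bar M[v,v].
$$

For $t=-sT$, the form $\bar M+t(M-\bar M)$ is at most $-\frac35\bar M$ on this span. Thus Refresh finds a $k/2$-dimensional subspace for this $t$. On the subspace it finds,

$$
\big((1-t)H(\bar x)+tH(x)\big)[v,v]\le-\mu\|v\|^2\le-\theta\|v\|^2.
$$

Put $z=\bar x+th$. By (2), the function $u\mapsto H(\bar x+uh)[v,v]$ has second derivative at most $m^2p(v)^2$ in modulus. Linear interpolation at $u=0,1$ therefore has error at most $\frac12|t(t-1)|m^2p(v)^2\le b^2p(v)^2$ at $u=t$. Hence

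$$
H(z)[v,v]\le-\theta\|v\|^2+b^2p(v)^2\qquad(v\in\operatorname{range}\Pi). \tag{9}
$$

**Step 2: the value at $z$ is not large.** Let $\psi(u)=f(\bar x+uh)-f(x)$. Then $\psi(1)=0$, $\psi(0)\le m$ and $|\psi''''|\le m^4$. The three candidates on the line are within distance $2b$ of $x$ and are not $m$-descents. So $\psi\ge-2b$ at $-T$, $\frac12$ and $T$.

The fourth divided difference of $\psi$ at $-T,0,\frac12,1,T$ is at most $m^4/24$. This reads

$$
w_-\psi(-T)+w_0\psi(\tfrac12)+w_+\psi(T)\le\frac{m^4}{24}+\frac{2\psi(0)}{T^2},
$$

where

$$
w_\pm=\frac1{2T^2(T\mp\frac12)(T\mp1)},\qquad w_0=\frac4{T^2-\frac14}.
$$

As $T\ge80$, we have $w_\pm\ge1/(3T^4)$ and $w_0+w_\pm\le5/T^2$. Bound the two terms other than $\psi(t)$ from below, and use $b=Tm\ge T$. This gives

$$
f(z)-f(x)\le3T^4\Big(\frac{m^4}{24}+\frac{2m+10b}{T^2}\Big)\le\frac{b^4}8+6b^2+30b^3\le b^4. \tag{10}
$$

**Step 3: the random step.** Let $v=\Pi\xi$. The variable $\|v\|^2$ has mean $k/2$ and variance $k$. By Chebyshev's inequality, it lies in $[k/4,k]$ with probability at least $1-16/k\ge7/8$. By (3) and Markov's inequality, $p(v)\le2$ with probability at least $15/16$. So, with probability at least $1-\delta'$, one of the samples has both properties.

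For that sample, (9) gives

$$
H(z)[v,v]\le-\theta k/4+4b^2\le-28b^2.
$$

By (8) and (10),

$$
\min_\pm f(z\pm bv)\le f(x)+b^4-14b^4+\tfrac23b^4\le f(x)-12b^4.
$$

Since $b$ is an integer and $\theta\ge1$, we have $k\le128b^2$. Both points are therefore within distance $2b+b\sqrt k\le2b+12b^2$ of $x$. This distance and $m$ are both smaller than $12b^4$, so the better point is an $m$-descent. $\square$

### Proof of Lemma 2.3

Put $P=N^{-1}$ and $X=2I-N(H(x)+\frac\mu8I)$. Curvature computes $v=X^q\xi$ and tests the points $x\pm v/\|v\|$. If neither is a $1$-descent, it reports $H(x)\succeq-\frac\mu4I$.

The operator $X$ is self-adjoint for $P$, and its eigenvalues are at least $3/4$. Suppose that $H(x)$ has a unit eigenvector $e$ with eigenvalue below $-\mu/4$. Then

$$
(H(x)+\tfrac\mu8I)[e,e]\le-\tfrac\mu8,\qquad P[e,e]\le\tfrac43\cdot\tfrac34\mu=\mu.
$$

Hence the largest eigenvalue $\sigma_1$ of $X$ is at least $17/8$. By Lemma 2.1(a) with $k=1$,

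$$
\langle PXv,v\rangle\ge\frac{\|Xv\|_P^2}{\sigma_1}\ge\frac{17}8\Big(\frac{40}{41}\Big)^2\|v\|_P^2>2\|v\|_P^2.
$$

This means $H(x)[v,v]<-\frac\mu8\|v\|^2$. By (8), one of the tested points decreases $f$ by at least $\lambda/16-1/24\ge1$. It is at distance one from $x$, so it is a $1$-descent. $\square$

### Proof of Lemma 2.4

Put $g=\nabla f(x)$, $M=H(x)+\lambda I$, $P=N^{-1}$ and $|u|=\|u\|_P$. Then

$$
H(x)\preceq\tfrac54P,\qquad \|u\|\le\beta|u|,\qquad \beta:=\sqrt{5/(2\lambda)}<1/2400.
$$

Every vector that we normalize has the form $u=Nc$ with $c$ known, so $|u|^2=\langle c,u\rangle$ is computable.

Step tests a number of points and returns as soon as one is a $1$-descent. We assume that this never happens and derive (4). Tests that involve normalizing a zero vector are skipped, since the bound they provide is then trivial.

**Tests.** To *test a direction* $e$ means to test $x\pm e$ and $x\pm2e$. Suppose $|e|\le S$ with $1\le S\le1200$. These four points are within distance one of $x$, so their values exceed $f(x)-1$. Put

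$$
o(s)=s\langle g,e\rangle+\tfrac{s^3}6D^3f(x)[e]^3.
$$

Taylor's formula, applied with both signs, gives $|o(s)|\le1+\frac58s^2S^2+\frac1{24}$ for $s=1,2$. Since $6\langle g,e\rangle=8o(1)-o(2)$ and $D^3f(x)[e]^3=o(2)-2o(1)$, we get

$$
|\langle g,e\rangle|\le3S^2,\qquad |D^3f(x)[e]^3|\le7S^2. \tag{11}
$$

To *test a triple* $(h,u,w)$ with $|h|\le6$ means to test the eight directions

$$
400\,\big(\pm h/6\pm u/|u|\pm w/|w|\big).
$$

A symmetric trilinear form $C$ satisfies

$$
48\,C[e_1,e_2,e_3]=\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,C[s_1e_1+s_2e_2+s_3e_3]^3.
$$

So (11) with $S=1200$ yields, for a tested triple,

$$
|D^3f(x)[h,u,w]|\le\tfrac{63}{400}|u||w|. \tag{12}
$$

Moreover, for every $h'$ with $|h'|\le6$, assumption (2) gives

$$
\big|(H(x+h')-H(x))[u,w]-D^3f(x)[h',u,w]\big|\le18\beta^4|u||w|. \tag{13}
$$

The constants in (12) and (13) sum to less than $1/5$.

**The gradient.** Let $\Phi(h)=f(x+h)+\frac\lambda2\|h\|^2$. Starting from $h_0=0$, Step iterates

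$$
u_i=-N\nabla\Phi(h_i),\qquad h_{i+1}=h_i+u_i.
$$

It tests the direction $u_0/|u_0|$ and each triple $(h_i+u_i/2,\,u_i,\,u_{i+1})$.

We claim that $|u_i|\le3\cdot2^{-i}$. For $i=0$ this is (11) with $S=1$. Suppose that it holds up to index $i$. Then the segment $[h_i,h_{i+1}]$ lies in $\{|h|\le6\}$. Put

$$
E_i=\int_0^1H(x+h_i+su_i)\,ds-H(x).
$$

Then $u_{i+1}=(I-NM)u_i-NE_iu_i$. Averaging (13) over the segment and using (12) gives $|E_i[u_i,u_{i+1}]|\le\frac15|u_i||u_{i+1}|$. Taking the $P$-inner product with $u_{i+1}$, we find

$$
|u_{i+1}|^2\le\big(\tfrac14+\tfrac15\big)|u_i||u_{i+1}|.
$$

This proves the claim.

We have $\|\nabla\Phi(h_i)\|\le\|P\|^{1/2}|u_i|$ and $\|P\|\le\frac43\lambda(1+\chi)$. So after $O(\log(\lambda\chi))$ iterations we reach $h$ with $\|\nabla\Phi(h)\|\le1$. The point $y=x+h$ satisfies

$$
\|\nabla f(y)\|\le1+6\beta\lambda\le\lambda.
$$

**The curvature.** Let $X=N(H(y)-H(x))$, which is self-adjoint for $P$. Step computes $v=X^q\xi$ and $w=Xv$, tests the triple $(h,v,w)$, and returns $y$. By (12) and (13),

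$$
|w|^2=(H(y)-H(x))[v,w]\le\tfrac15|v||w|.
$$

By Lemma 2.1(a), with probability at least $1-\delta'$ the spectral radius of $X$ is then at most $(1+\eta)/5\le1/4$. Hence $H(y)+\lambda I\succeq M-\frac14P\succeq\frac12P\succ0$. $\square$

## B. Proofs for Section 3

### Proof of Theorem 3.1

**Correctness.** Every iteration except the last decreases $f$ by at least one. So there are at most $F+1$ iterations. If there are $s$ shifts, each iteration calls at most $s(J+3)$ procedures. Take

$$
\delta'=\frac{\delta}{3s(J+3)(F+1)}.
$$

We show that the hypotheses of each call hold as long as all earlier calls have succeeded. A union bound then gives total failure probability at most $\delta$.

We maintain two invariants.

1. When the shift $\mu$ is reached at $x$, we have $H(x)\succeq-\frac\mu2I$.
2. Every snapshot stored at level $j$ for the shift $\mu$ satisfies $H(z_j)\succeq-\frac\mu2I$ and
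$$
\operatorname{err}(N_j,H(z_j)+\mu I)\le3\eta(J+1-j)\le\tfrac14.
$$

The first invariant holds for $\mu_{\max}$ because $\|H(x)\|\le\lambda\chi$.

At level $J$ we have $X=H(x)/\mu$, whose nuclear norm is at most $\chi/\theta$. The chosen width is $d$ or at least $\chi/(\theta\eta)$. In both cases $\sigma_{k+1}\le\eta$, so (7) gives the second invariant.

When a level $j<J$ is visited, level $j+1$ is current. By (5),

$$
\|x-z_{j+1}\|\le f(z_{j+1})-f(x)<2^{j+1}.
$$

Thus Theorem 2.2 applies and preserves the second invariant.

After all levels are visited, $z_0=x$, because every earlier iterate has a smaller value of $\lfloor\tau\rfloor$. So $\operatorname{err}(N,H(x)+\mu I)\le\frac14$. For $\mu<\lambda\theta$, the same bound comes from Section 5.2. Lemma 2.3 now either ends the iteration or gives the first invariant for $\mu/2$.

Finally, Lemma 2.4 applies, and the output satisfies (4). In the original scaling, its gradient norm is at most $\lambda Lr^3\le\varepsilon$. Its Hessian is at least $-\lambda Lr^2I=-L^{1/3}\varepsilon^{2/3}I$.

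**Cost.** We count in units of $\mathtt{GradCost}$. Let $\alpha=1/2$ in case (i) and $\alpha=1$ in case (ii). By Section 5.1, an Update or Refresh of width $k$ costs $\tilde O(k^\alpha)$. The width at level $j$ is $\tilde O(1+4^j/\theta)$. This includes level $J$, since $D\le4^J/\theta$.

Fix a shift and a level $j$. The level is replaced at most once for each value of $\lfloor\tau/2^j\rfloor$, hence at most $1+F/2^j$ times. A call that returns a descent increases $\tau$ by at least $2^{j+1}$, so there are at most $F/2^{j+1}$ such calls.

Using $4^J\le4\theta D$ and $\alpha\ge\frac12$, we bound the cost of all tables by

$$
\tilde O\Big(\sum_{j=0}^J\big(1+F2^{-j}\big)\big(1+4^j/\theta\big)^\alpha\Big)
=\tilde O\Big(D^\alpha+F+\frac{F\,D^{\alpha-1/2}}{\sqrt\theta}\Big).
$$

All calls to Curvature and Step together cost $\tilde O((F+1)\sqrt\theta)$. Recall that $F=O(K)$.

In case (i), take $\theta=1$. The total is $\tilde O(K+\min\{d,\chi\}^{1/2})$.

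In case (ii), let $\theta$ be the largest power of two not exceeding $\min\{d^{1/2},\chi^{1/3}\}$. Then $D\le8\theta^2$, and the total is $\tilde O(\theta^2+\sqrt\theta\,K)$. $\square$

## C. Proofs for Section 4

### Proof of Theorem 4.1

Here $\mathtt{GradCost}=\Theta(\operatorname{nz}(A)+d^2)$.

**Normalization.** Compute $B=CC^\top$ and $C^{-1}$. Let $b_i=C^{-1}a_i$ and $w_i=\|b_i\|^2$. Computing these quantities costs $O(d)\cdot\mathtt{GradCost}$. We have

$$
\sum_ib_ib_i^\top=I,\qquad w_i\le1,\qquad \sum_iw_i=d.
$$

Replace $f$ by $f(rC^{-\top}x)/(Lr^3)$, where $r=\lambda^{-1}\sqrt{\varepsilon/L}$. The objective becomes $\sum_i\psi_i(\langle b_i,x\rangle)$ with $1$-Lipschitz $\psi_i''$. Its Hessian is $1$-Lipschitz and has norm at most $\lambda\chi$. Its initial gap is at most $F=\lambda^3K$.

Values, gradients and Hessian-vector products still cost $O(\mathtt{GradCost})$, because we apply $A$ and $C^{-1}$ separately. It again suffices to achieve (4).

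**Snapshots.** Run Algorithm 1 with $\theta=1$, $J=\lceil\log_2d\rceil$ and $\eta=1/(40(J+1))$, with the following changes. A snapshot now also stores a symmetric matrix $\hat H_j$, and we maintain

$$
\|\hat H_j-H(z_j)\|\le2\eta(J-j)\le\tfrac14,\qquad N_j=(\hat H_j+\mu I)^{-1}.
$$

Since $H(z_j)\succeq-\frac\mu2I$, this inverse exists and $\operatorname{err}(N_j,H(z_j)+\mu I)\le\frac14$. Level $J$ uses the exact Hessian, at cost $O(2^J)\cdot\mathtt{GradCost}$.

For $j<J$, let $m=2^{j+1}$ and compute

$$
c_i=\psi_i''(\langle b_i,x\rangle)-\psi_i''(\langle b_i,z_{j+1}\rangle).
$$

Then $H(x)-H(z_{j+1})=\sum_ic_ib_ib_i^\top$, and $\sum_ic_i^2\le m^2$ by (5).

Discard the indices with $|c_i|\le\eta$. This changes the sum by at most $\eta$ in norm. Keep each remaining index independently with probability

$$
\pi_i=\min\{1,\gamma w_ic_i^2\},\qquad \gamma=3\eta^{-2}\ln(2d/\delta'),
$$

and set

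$$
\hat H_j=\hat H_{j+1}+\sum_{i\text{ kept}}\frac{c_i}{\pi_i}b_ib_i^\top.
$$

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $d\times d$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le V$, it states that

$$
\Pr\Big(\Big\|\sum_iZ_i\Big\|>\eta\Big)\le2d\exp\Big(-\frac{\eta^2/2}{V+R\eta/3}\Big).
$$

Only indices with $\pi_i<1$ contribute to the sampling error. For them,

$$
\frac{|c_i|w_i}{\pi_i}\le\frac1{\gamma\eta},\qquad \sum_i\frac{c_i^2w_i}{\pi_i}b_ib_i^\top\preceq\frac1\gamma I.
$$

So the sampling error exceeds $\eta$ with probability at most $2d\exp(-3\gamma\eta^2/8)\le\delta'$. Together with the discarded terms, the error grows by at most $2\eta$, as required.

**Cost of a refresh.** The expected number of kept rows is at most $\gamma m^2$. Since $\min\{1,s\}\le\sqrt s$, it is also at most

$$
\sqrt\gamma\sum_i\sqrt{w_i}\,|c_i|\le m\sqrt{\gamma d}.
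$$

By a Chernoff bound, the number $k$ of kept rows is $\tilde O(\min\{m^2,m\sqrt d\})$ with probability at least $1-\delta'$.

If $k\le d$, we form $\hat H_j$ and apply the Woodbury identity to $N_{j+1}$, in $O(d^2+d^2\sqrt k)$ operations. The identity applies because the old and new matrices are both invertible. If $k>d$, we form the new matrix and invert it in $O(kd^{3/2})$ operations. Both costs are $\tilde O(md^2)$.

Thus each level $j$ costs $\tilde O(2^j)\cdot\mathtt{GradCost}$ per replacement. It is replaced at most $1+F/2^j$ times for each shift. The total is $\tilde O(d+K)\cdot\mathtt{GradCost}$.

**Steps.** Lemma 2.3 remains valid, with the Taylor remainder $1/6$ in place of $1/24$. We replace Step by a single Newton step. Let $u=-N\nabla f(x)$, and use $|\cdot|$ and $\beta$ as in Appendix A. If $u\ne0$, then

$$
f(x+u/|u|)\le f(x)-|u|+\tfrac58+\tfrac16.
$$

If this point is a $1$-descent, we move to it. Otherwise $|u|\le2$, which also holds when $u=0$, and we output $y=x+u$.

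We have $\nabla f(x)+(\hat H_0+\lambda I)u=0$ and $\|u\|\le2\beta$. Therefore

$$
\|\nabla f(y)\|\le\big(\lambda+\tfrac14\big)\|u\|+\tfrac12\|u\|^2\le\lambda,\qquad
H(y)\succeq-\big(\tfrac\lambda2+2\beta\big)I\succeq-\lambda I.
$$

There are at most $F+1$ iterations, each with $\tilde O(1)\cdot\mathtt{GradCost}$ work outside the tables. The union bound of Appendix B completes the proof. $\square$
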